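\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{corol}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{exem}{Example}[section]
\newtheorem{obs}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\nm}[1]{\left\|#1\right\|_{L^p(\Omega)}}

\title{The Maximal Inequalities of L\'evy and Doob for Fractionally
Integrated Stable and L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The isometry for integrals with respect to the linear fractional stable
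motion controls the integral at a single time. We show that it controls the whole
path. For $1<\alpha<2$, $0<d<1-1/\alpha$ and deterministic integrands of arbitrary
sign, the tail of the supremum of the indefinite integral is at most a constant
times the tail of its terminal value. For fractional L\'evy processes of order
$0<d<1/2$ with centered noise and finite $p$-th moment, $p\ge1$, we give a necessary
and sufficient condition on the noise for the corresponding $L^p$ inequality of Doob.
All such noises satisfy it exactly when $p>1/(1-d)$. In the stable case we deduce an
integral test and a Chover law of the iterated logarithm that need no regularity of
the integrand. Finally, for a fractionally integrated moving average stable process
whose short-memory kernel has nonzero integral, we determine the nondecreasing
unbounded sequences of sampling times that obey the strong law of large numbers.
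\end{abstract}

\section{Introduction}

This work concerns the paths of stochastic integrals driven by long-memory noise.
Given a centered two-sided L\'evy process $L$, consider the fractional process
\begin{equation}\label{Md}
M_d(t)=\frac1{\Gamma(d+1)}\int_\R\big[(t-x)_+^d-(-x)_+^d\big]\,dL(x),\qquad t\in\R .
\end{equation}
When $L$ is symmetric $\alpha$-stable ($S\alpha S$), $1<\alpha<2$ and
$0<d<1-1/\alpha$, this is the linear fractional stable motion (LFSM) with Hurst
parameter $H=d+1/\alpha$. Following Pipiras and Taqqu (2000) and Marquardt (2006),
Feltes and Lopes (2020) integrate deterministic functions
$g\in L^1(\R)\cap L^\alpha(\R)$ against the LFSM. They obtain
\begin{equation}\label{iso}
\int_\R g\,dM_d=\int_\R I_-^dg\,dL,\qquad
\nm{\int_\R g\,dM_d}=\nm{L(1)}\|I_-^dg\|_\alpha
\end{equation}
for $1<p<\alpha$, where $I_-^d$ is the Riemann--Liouville integral. They apply this
isometry to a law of large numbers in $L^p$ for fractionally integrated moving
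average (FIMA) stable processes sampled at deterministic times.

It\^o's isometry yields almost sure results because it comes with Doob's inequality.
We ask whether \eqref{iso} has such a companion: \emph{does the terminal value of
$\int_{-\infty}^t g\,dM_d$ control its supremum over $t$?} This process is not a
martingale. Moreover, when $g$ changes sign, cancellation can make
$\|I_-^dg\|_\alpha$ much smaller than any Lebesgue norm of $g$. Nevertheless, we
prove that the LFSM above satisfies L\'evy's inequality
\begin{equation}\label{levy}
\prob\Big(\sup_{t\in\R}\Big|\int_{-\infty}^tg\,dM_d\Big|>\lambda\Big)\le
C_{\alpha,d}\,\prob\Big(\Big|\int_\R g\,dM_d\Big|>\lambda\Big)
\end{equation}
for all $\lambda>0$ and all $g\in L^1(\R)\cap L^\alpha(\R)$. For other noises the
answer can be negative. Let $p\ge1$ and $0<d<1/2$, and suppose that $L$ and $M_d$
have finite $p$-th moments. We show that Doob's $L^p$ inequality holds uniformly over
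bounded integrable $g$ if and only if, for some $\gamma<1-d$, the ratio
$\nm{L(\lambda t)}/\nm{L(t)}$ is $O(\lambda^\gamma)$ uniformly in $\lambda\ge1$ and
$t>0$.

The maximal inequalities known to us have a different right-hand side. For fractional
Brownian motion (fBm), Novikov and Valkeila (1999) treat the process itself up to a
stopping time. For $H>1/2$, Wiener integrals and their suprema are bounded through
$\|g\|_{1/H}$; see M\'emin et al.\ (2001), Al\`os and Nualart (2003) and Mishura
(2008). Bender and Viitasaari (2017) show that the terminal variance controls the
indefinite fBm integral at each \emph{fixed} time. For L\'evy and stable noise the
closest work is Bender et al.\ (2015), where the supremum is bounded through a
weighted total variation of the kernel. Our bounds are in terms of the terminal value
itself, so they are sharp up to a constant for every integrand.

This sharpness leads to exact almost sure criteria. Growth bounds for the LFSM itself
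are given by Takashima (1989) and Nane et al.\ (2010), and strong laws for time
integrals of moving averages by Grahovac et al.\ (2026). Ould Haye and Philippe (2026)
study long-memory moving averages observed at renewal times. We obtain an integral
test for $\int_0^t g\,dM_d$ in the stable case, for every locally
$\alpha$-integrable $g$. We also find a necessary and sufficient condition for the
strong law for a FIMA stable process sampled at nondecreasing times $t_j\to\infty$,
provided that its short-memory kernel has nonzero integral.

Section 2 fixes the notation and proves a comparison inequality. Section 3 contains
the two maximal inequalities. Section 4 gives the almost sure results, and Section 5
closes with some comments.

\section{Definitions and Preliminary Results}

Throughout, $p\ge1$, $0<d<1/2$, and $L$ is a nonzero centered two-sided L\'evy
process with $\E|L(1)|^p<\infty$, Gaussian variance $\sigma_0^2$ and L\'evy measure
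$\nu$. We write $\|\cdot\|_q$ for the norm of $L^q(\R)$. Positive constants $c,C$ may
change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

Let $\psi(y)=y^2$ for $|y|\le1$ and $\psi(y)=|y|^p$ for $|y|>1$, and put
\[
\Phi(u)=\sigma_0^2u^2+\int_\R\psi(uz)\,\nu(dz),\qquad u\ge0 .
\]
This is an increasing homeomorphism of $[0,\infty)$, and
\begin{equation}\label{growth}
\lambda^{p\wedge2}\Phi(u)\le\Phi(\lambda u)\le\lambda^{p\vee2}\Phi(u),
\qquad\lambda\ge1 .
\end{equation}
Hence $\tilde\Phi(u)=\int_0^u\Phi(v)\,dv/v$ is convex and $\tilde\Phi\asymp\Phi$. Let
$L^\Phi$ be the space of functions $h$ with $\int\Phi(|h|)\,dx<\infty$, and let
$\|h\|_\Phi=\inf\{\lambda>0:\int\Phi(|h|/\lambda)\,dx\le1\}$. The next result goes
back to Rajput and Rosi\'nski (1989). We include a proof because we need constants
that do not depend on $L$.

\begin{prop}\label{P1}
The integral $I(h)=\int_\R h\,dL$ is defined for $h\in L^\Phi$, and
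$\nm{I(h)}\asymp\|h\|_\Phi$ with constants depending only on $p$.
\end{prop}

\begin{proof}
By homogeneity and dominated convergence, it is enough to consider a simple function
$h$ with $\|h\|_\Phi=1$. Then $Z=I(h)$ is centered and infinitely divisible. Its
Gaussian variance $s^2$ and its L\'evy measure $\mu$ satisfy $s^2+\int\psi\,d\mu=1$.
Write $Z=Z_1+Z_2$ with independent centered terms, where $Z_2$ is the compensated sum
of the jumps of modulus greater than $1$.

We have $\E e^{\pm Z_1}\le e$. The number $N$ of jumps in $Z_2$ is Poisson with mean
$\rho\le1$, so $\E N^p\le C\rho$. Conditioning on $N$ gives
$\E|Z_2|^p\le C\int_{|y|>1}|y|^p\,d\mu\le C$. This proves the upper bound.

If $s^2+\int_{|y|\le1}y^2d\mu\ge1/2$, then $|\E e^{iZ}|\le e^{-1/6}$, and so
$\E|Z|\ge1-e^{-1/6}$. Otherwise, let $Z_2'$ be an independent copy of $Z_2$. Using
Jensen's inequality, and then keeping only the event that $Z_2-Z_2'$ has exactly one
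jump, we get
$2^p\E|Z|^p\ge\E|Z_2-Z_2'|^p\ge2e^{-2}\int_{|y|>1}|y|^pd\mu\ge e^{-2}$.
\end{proof}

The Riemann--Liouville integrals are
$(I_\pm^dg)(x)=\Gamma(d)^{-1}\int_0^\infty g(x\mp s)s^{d-1}ds$. We assume that
\begin{equation}\label{A}
\int_1^\infty\Phi(x^{d-1})\,dx<\infty .
\end{equation}
This says that the kernel in \eqref{Md} belongs to $L^\Phi$, that is, that $M_d(t)$
exists and has a finite $p$-th moment. It implies that $I_-^dg\in L^\Phi$ for all
$g\in L^1\cap L^\infty$. Indeed, the part $s\le1$ of the fractional integral lies in
$L^1\cap L^\infty\subset L^\Phi$, and the part $s>1$ lies in $L^\Phi$ by \eqref{A}
and Jensen's inequality for $\tilde\Phi$.

By the \emph{stable case} we mean that $L$ is $S\alpha S$ with Lebesgue control
measure, $1\le p<\alpha<2$ and $0<d<1-1/\alpha$. Then $\Phi(u)=cu^\alpha$, the
variable $I(h)$ is $S\alpha S$ with scale $\|h\|_\alpha$, and
\begin{equation}\label{tail}
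\prob(|I(h)|>\lambda)\asymp\min\{1,\lambda^{-\alpha}\|h\|_\alpha^\alpha\}.
\end{equation}
The same splitting at $s=1$ and Young's inequality give the estimate of Feltes and
Lopes (2020, proposition 3.3),
\begin{equation}\label{FL}
\|I_-^dg\|_\alpha\le C(\|g\|_1+\|g\|_\alpha).
\end{equation}

\begin{defin}
For $g\in L^1\cap L^\infty$, and in the stable case for $g\in L^1\cap L^\alpha$, the
\emph{indefinite integral} of $g$ is a separable version of
\[
X_g(t)=\int_{-\infty}^tg\,dM_d:=I\big(I_-^d(g\I_{(-\infty,t]})\big),
\qquad-\infty<t\le\infty .
\]
\end{defin}

For a real function $\varphi$ on a subset of $\R$, let $v_r(\varphi)$ be its
$r$-variation, the supremum of $(\sum_j|\varphi(s_j)-\varphi(s_{j-1})|^r)^{1/r}$ over
finite increasing sequences $(s_j)$. The next proposition reduces a maximal inequality
to a variation estimate for the kernels, with any finite exponent. Its first step is
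in the spirit of Pisier and Xu (1987).

\begin{prop}\label{P2}
Let $2\le r<\infty$, let $f_0=0$ and $f_1,\dots,f_N\in L^\Phi$, and put
$F(x)=v_r(k\mapsto f_k(x))$. Then
\begin{equation}\label{comp}
\nm{\max_k|I(f_k)|}\le C_{p,r}\|F\|_\Phi .
\end{equation}
In the stable case we also have
\begin{equation}\label{comptail}
\prob\Big(\max_k|I(f_k)|>\lambda\Big)\le C_{\alpha,r}\lambda^{-\alpha}\|F\|_\alpha^\alpha .
\end{equation}
\end{prop}

\begin{proof}
Let $\varphi_1,\dots,\varphi_n$ be functions on $\{0,\dots,N\}$ vanishing at $0$. Put
$c_i=v_r(\varphi_i)$ and $Z_k=\sum_i\varepsilon_i\varphi_i(k)$, where the
$\varepsilon_i$ are independent random signs. We first show that
\begin{equation}\label{rad}
\nm{\max_k|Z_k|}\le C_{p,r}\Big(\sum_ic_i^2\Big)^{1/2}.
\end{equation}
We may assume that all $c_i>0$ and $\sum c_i^2=1$. Let
$\omega_i(k)=c_i^{-r}v_r(\varphi_i|_{\{0,\dots,k\}})^r$ and
$\omega=\sum c_i^2\omega_i$. The function $\omega$ is nondecreasing, with
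$\omega(0)=0$ and $\omega(N)=1$. For $k\le l$, concavity of $y\mapsto y^{2/r}$ gives
\[
\sum_i|\varphi_i(l)-\varphi_i(k)|^2\le\sum_ic_i^2(\omega_i(l)-\omega_i(k))^{2/r}
\le(\omega(l)-\omega(k))^{2/r}.
\]
Put $m=p+r$. By Khintchine's inequality,
$\|Z_l-Z_k\|_{L^m(\Omega)}\le C(\omega(l)-\omega(k))^{1/r}$.

For $j\ge-1$, let $\pi_j(k)$ be the least $l$ with
$\lfloor2^j\omega(l)\rfloor=\lfloor2^j\omega(k)\rfloor$. Then $\pi_{-1}(k)=0$, and
$Z_{\pi_j(k)}=Z_k$ for large $j$. For each $j\ge0$ there are at most $2^j+1$ pairs
$(\pi_{j-1}(k),\pi_j(k))$, and $\omega$ changes by at most $2^{1-j}$ on each pair.
Hence
\[
\Big\|\max_k|Z_k|\Big\|_{L^m(\Omega)}\le C\sum_{j\ge0}(2^j+1)^{1/m}2^{(1-j)/r}.
\]
The series converges because $m>r$, and \eqref{rad} follows.

Suppose now that $f_k=\sum_i\varphi_i(k)\I_{E_i}$, with disjoint sets $E_i$ of finite
measure. The variables $\xi_i=I(\I_{E_i})$ are independent and centered. Symmetrize,
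apply \eqref{rad} conditionally on $(\xi_i)$, and then use the
Marcinkiewicz--Zygmund inequality. This gives
\[
\nm{\max_k|I(f_k)|}\le C\nm{\Big(\sum_ic_i^2\xi_i^2\Big)^{1/2}}\le C\nm{I(F)} .
\]
Proposition \ref{P1} yields \eqref{comp} for simple functions. The general case
follows by dominated approximation, since $F(x)$ is a norm of the vector
$(f_1(x),\dots,f_N(x))$.

Finally, an $S\alpha S$ vector $Z$ in a normed space, $1<\alpha<2$, satisfies
$\lambda^\alpha\prob(\|Z\|>\lambda)\le C_\alpha(\E\|Z\|)^\alpha$ (Ledoux and
Talagrand, 1991, proposition 5.6). So \eqref{comptail} follows from \eqref{comp} with
$p=1$.
\end{proof}

We shall also use the variational inequality for the averages
$A_sh(x)=s^{-1}\int_x^{x+s}h(y)\,dy$, $s>0$.

\begin{prop}\label{P3}
For $1<q<\infty$ and $h\in L^q(\R)$, we have
$\|v_3(s\mapsto A_sh)\|_q\le C_q\|h\|_q$.
\end{prop}

\begin{proof}
This is due to Bourgain (1989) and Jones et al.\ (1998). The version on the line is
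contained in theorem 2.7 of Ma et al.\ (2015).
\end{proof}

\section{Main Results I}

We first express the kernel of $X_g(t)$ through the terminal kernel $h=I_-^dg$ alone.
We then bound its variation in $t$ and apply Proposition \ref{P2}.

\subsection{The Kernel of the Indefinite Integral}

Define a probability density on $(0,\infty)$ and a family of averages by
\[
\beta(u)=\frac{\sin\pi d}{\pi}\,\frac{u^{-d}}{1+u},\qquad
B_sh(x)=\int_0^\infty h(x+s+su)\beta(u)\,du,\quad s>0 .
\]
The density $\beta$ is the overshoot law of the $d$-stable subordinator. The identity
below is a classical truncation formula of fractional calculus (see Samko et al.,
1993). The same kernel appears in the prediction of fBm (Gripenberg and Norros, 1996).

\begin{lema}\label{L1}
Let $g\in L^1(\R)$, $h=I_-^dg$ and $t\in\R$. Then
$I_-^d(g\I_{(t,\infty)})(x)=B_{t-x}h(x)$ for $x<t$. Consequently, for almost every $x$,
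\begin{equation}\label{Q}
I_-^d(g\I_{(-\infty,t]})(x)=Q_th(x):=\I_{\{x<t\}}\big(h(x)-B_{t-x}h(x)\big).
\end{equation}
\end{lema}

\begin{proof}
Let $x<t<z$. The substitution $v=\frac{(y-t)(z-x)}{(y-x)(z-t)}$ in
$\int_0^1v^{-d}(1-v)^{d-1}dv=\pi/\sin\pi d$ gives
\[
(z-x)^{d-1}=\frac{\sin\pi d}{\pi}\int_t^z\Big(\frac{t-x}{y-t}\Big)^d
\frac{(z-y)^{d-1}}{y-x}\,dy .
\]
Multiply by $g(z)/\Gamma(d)$ and integrate over $z>t$. Fubini's theorem applies,
because $\int_t^\infty|g(z)|(z-x)^{d-1}dz<\infty$. The inner integral in $z$ is
$h(y)$, and the substitution $y=t+(t-x)u$ completes the proof.
\end{proof}

Fix $q_0>1/(1-d)$ and set
\[
Wh(x)=\Big(\sup_{s>0}A_s|h|^{q_0}(x)\Big)^{1/q_0}+v_3(s\mapsto A_sh(x)).
\]
The operator $W$ is sublinear, and $|h|\le Wh$ almost everywhere. By the
Hardy--Littlewood theorem and Proposition \ref{P3}, $W$ is bounded on $L^q(\R)$ for
$q_0<q<\infty$.

Variation estimates are commonly transferred to other kernels by writing them as
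mixtures of the $A_s$ (Ma et al., 2015, corollary 2.10). That argument needs
$\int(1+u)|\beta'(u)|\,du<\infty$, which fails here. We compensate by raising the
variation exponent.

\begin{lema}\label{L2}
There are $r\in[3,\infty)$ and $C$, depending only on $d$ and $q_0$, with the
following property. If $g\in L^1(\R)$, $h=I_-^dg$, $t_1<\dots<t_N$, $f_0=0$ and
$f_k=Q_{t_k}h$, then
\[
v_r(k\mapsto f_k(x))\le C\,Wh(x)\quad\text{for almost every }x .
\]
\end{lema}

\begin{proof}
Fix $x$ with $|h(x)|\le Wh(x)<\infty$. For $\delta>0$ put $w=1+1/\delta$ and
\[
A_s^\delta h(x)=\frac1\delta\int_0^\delta h(x+s+su)\,du
=wA_{s(1+\delta)}h(x)-(w-1)A_sh(x).
\]
The last expression shows that $v_3(s\mapsto A_s^\delta h(x))\le2w\,Wh(x)$. By
H\"older's inequality,
\begin{equation}\label{hold}
A_s^\delta|h|(x)\le\big(A_s^\delta|h|^{q_0}(x)\big)^{1/q_0}\le w^{1/q_0}Wh(x).
\end{equation}
Since $1/q_0<1-d$, we can choose $r\ge3$ so large that
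$\eta:=(1-3/r)/q_0+3/r<1-d$. The elementary inequality
$v_r(\varphi)\le(2\sup|\varphi|)^{1-3/r}v_3(\varphi)^{3/r}$ then gives
\[
\sup_s|A_s^\delta h(x)|+v_r(s\mapsto A_s^\delta h(x))\le3w^\eta\,Wh(x).
\]
Now $\beta(u)=\int_u^\infty|\beta'(\delta)|\,d\delta$ and
$\delta|\beta'(\delta)|\le2\beta(\delta)$. By Fubini's theorem, which \eqref{hold}
justifies, $B_sh(x)=\int_0^\infty A_s^\delta h(x)\,\delta|\beta'(\delta)|\,d\delta$.
Therefore
\[
\sup_s|B_sh(x)|+v_r(s\mapsto B_sh(x))\le
6\,Wh(x)\int_0^\infty(1+1/\delta)^\eta\beta(\delta)\,d\delta .
\]
The integral is finite because $\eta+d<1$. By \eqref{Q}, the sequence $f_k(x)$
vanishes while $t_k\le x$, and equals $h(x)-B_{t_k-x}h(x)$ afterwards. Its
$r$-variation is thus at most $|h(x)|+\sup_s|B_sh(x)|+v_r(s\mapsto B_sh(x))$.
\end{proof}

\subsection{The Inequalities of L\'evy and Doob}

\begin{teo}\label{T1}
In the stable case, let $g\in L^1(\R)\cap L^\alpha(\R)$. Then $X_g$ has a continuous
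version, and \eqref{levy} holds for all $\lambda>0$, with a constant depending only
on $\alpha$ and $d$. In particular,
\begin{equation}\label{weak}
\prob\Big(\sup_t|X_g(t)|>\lambda\Big)\le C_{\alpha,d}\,\lambda^{-\alpha}\|I_-^dg\|_\alpha^\alpha .
\end{equation}
\end{teo}

\begin{proof}
As $d<1-1/\alpha$, we may take $q_0\in(1/(1-d),\alpha)$. Then $W$ is bounded on
$L^\alpha(\R)$. Lemmas \ref{L1} and \ref{L2} and \eqref{comptail} give \eqref{weak}
for the maximum over any finite set of times. Separability extends it to the
supremum, and \eqref{tail} turns it into \eqref{levy}.

Since $H>1/\alpha$, the LFSM has a continuous version by Kolmogorov's criterion. So
$X_g$ is continuous when $g$ is a step function. In general, choose step functions
$g_n\to g$ in $L^1$ and in $L^\alpha$. By \eqref{weak} and \eqref{FL}, the processes
$X_{g_n}$ converge uniformly in probability. Their limit is a continuous version of
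$X_g$.
\end{proof}

We now return to a general noise.

\begin{teo}\label{T2}
Let $p\ge1$ and $0<d<1/2$. Let $L$ be a nonzero centered L\'evy process with
$\E|L(1)|^p<\infty$ that satisfies \eqref{A}. The following are equivalent.
\begin{itemize}
\item[(i)] There is $C$ such that $\nm{\sup_t|X_g(t)|}\le C\nm{X_g(\infty)}$ for all
$g\in L^1\cap L^\infty$.
\item[(ii)] There is $C$ such that $\nm{X_g(0)}\le C\nm{X_g(\infty)}$ for all
$g\in L^1\cap L^\infty$.
\item[(iii)] There are $\gamma\in(0,1-d)$ and $C_0$ such that
\[
\nm{L(\lambda t)}\le C_0\lambda^\gamma\nm{L(t)}\quad\text{for all }\lambda\ge1,\ t>0 .
\]
\end{itemize}
The constant in (i) can be chosen to depend only on $p,d,\gamma$ and $C_0$.
\end{teo}

\begin{proof}
By Proposition \ref{P1}, $\nm{L(t)}\asymp1/\Phi^{-1}(1/t)$. The inequality in (iii)
therefore amounts to $\Phi^{-1}(\lambda y)\le C\lambda^\gamma\Phi^{-1}(y)$ for
$\lambda\ge1$ and $y>0$. Putting $q=1/\gamma$ and using \eqref{growth}, we see that
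(iii) is equivalent to the existence of $q>1/(1-d)$ and $c>0$ with
\begin{equation}\label{index}
\Phi(\lambda u)\ge c\lambda^q\Phi(u),\qquad\lambda\ge1,\ u>0 .
\end{equation}

\emph{(iii) implies (i).} Choose $1/(1-d)<q_0<q_1<q$ and put $q_2=p+2$. Let
$h\in L^\Phi$. Splitting $h$ at height $\lambda$ and using the boundedness of $W$ on
$L^{q_1}$ and $L^{q_2}$, we get
\[
|\{Wh>\lambda\}|\le C\int_{|h|>\lambda}\Big(\frac{|h|}\lambda\Big)^{q_1}dx
+C\int_{|h|\le\lambda}\Big(\frac{|h|}\lambda\Big)^{q_2}dx .
\]
Integrate against $\Phi(\lambda)\,d\lambda/\lambda$. The left side becomes
$\int\tilde\Phi(Wh)\,dx$. For the right side, \eqref{index} and \eqref{growth} give
\[
\int_0^u\Big(\frac u\lambda\Big)^{q_1}\Phi(\lambda)\frac{d\lambda}\lambda
+\int_u^\infty\Big(\frac u\lambda\Big)^{q_2}\Phi(\lambda)\frac{d\lambda}\lambda\le C\Phi(u).
\]
Thus $\int\Phi(Wh)\,dx\le C\int\Phi(|h|)\,dx$. By homogeneity and \eqref{growth},
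$\|Wh\|_\Phi\le C\|h\|_\Phi$. Now take $h=I_-^dg$. Lemmas \ref{L1} and \ref{L2} and
Propositions \ref{P1} and \ref{P2} give (i) over finite sets of times, with the
stated dependence of the constant. Monotone convergence gives (i).

Clearly (i) implies (ii).

\emph{(ii) implies (iii).} Take a smooth $h_1$ with
$\I_{[1,2]}\le h_1\le\I_{[0,3]}$, and let $g_1=-I_-^{1-d}h_1'$. The function $g_1$ is
bounded and vanishes on $(3,\infty)$. It is $O(|x|^{-1-d})$ at $-\infty$, because
$\int h_1'=0$. By the semigroup property, $I_-^dg_1=h_1$. Hence, for $\tau>0$, the
function $g_\tau(x)=\tau^{-d}g_1(x/\tau)$ lies in $L^1\cap L^\infty$, and its
fractional integral is $h_\tau(x)=h_1(x/\tau)$. By (ii) and Proposition \ref{P1},
\begin{equation}\label{test}
\|I_-^d(g_\tau\I_{(0,\infty)})\|_\Phi\le C\|h_\tau\|_\Phi .
\end{equation}
For $y\ge\tau$, Lemma \ref{L1} gives
\[
I_-^d(g_\tau\I_{(0,\infty)})(-y)\ge\int_{\tau/y}^{2\tau/y}\beta(v)\,dv\ge c(y/\tau)^{d-1}.
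\]
Given $u>0$, choose $\tau$ so that $3\tau\Phi(u)=1$. Then $\|h_\tau\|_\Phi\le1/u$, and
\eqref{test} yields $\int_\tau^\infty\Phi(cu(y/\tau)^{d-1})\,dy\le3\tau\Phi(u)$. In
view of \eqref{growth},
\[
\int_1^\infty\Phi(us^{d-1})\,ds\le C\Phi(u),\qquad u>0 .
\]
Put $q_*=1/(1-d)$ and $G(u)=\int_0^u\Phi(v)v^{-q_*-1}dv$. After the substitution
$v=us^{d-1}$, the last inequality reads
\[
G(u)\le C_1u^{-q_*}\Phi(u)=C_1uG'(u).
\]
Integrating $G'/G$ gives $G(\lambda u)\ge\lambda^{1/C_1}G(u)$ for $\lambda\ge1$. Also,
$G(u)\ge cu^{-q_*}\Phi(u)$, as one sees by integrating over $[u/2,u]$ only. Hence
\eqref{index} holds with $q=q_*+1/C_1>1/(1-d)$.
\end{proof}

\begin{corol}\label{C1}
Let $0<d<1/2$. If $p>1/(1-d)$, then every centered L\'evy process with finite $p$-th
moment satisfies \eqref{A} and (i), with a constant depending only on $p$ and $d$. If
$1\le p\le1/(1-d)$, then the difference of two independent standard Poisson processes
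satisfies \eqref{A} but not (i).
\end{corol}

\begin{proof}
In the first case, \eqref{growth} gives \eqref{index} with $c=1$ and
$q=p\wedge2>1/(1-d)$, and \eqref{index} implies \eqref{A}. In the second case
$\Phi=2\psi$. So \eqref{A} holds because $d<1/2$, while \eqref{index} at $u=1$ forces
$q\le p$.
\end{proof}

\begin{obs}
For Brownian $L$, Corollary \ref{C1} bounds the supremum by $C\|I_-^dg\|_2$. By the
Hardy--Littlewood inequality this implies the bound $C\|g\|_{1/H}$, where $H=d+1/2$.
It is strictly stronger, as $g(x)=\sin(nx)\I_{[0,1]}(x)$ shows when $n\to\infty$.

For general $L$, Proposition \ref{P1} and \eqref{growth} give
$\nm{I(h)}\le C\nm{L(1)}(\|h\|_2+\|h\|_p)$. Taking $g=\I_{(0,T]}$ with $T\ge1$ and
$p\ge2$, we obtain
\[
\nm{\sup_{0\le t\le T}|M_d(t)|}\le C_{p,d}\nm{L(1)}\,T^{d+1/2}.
\]
Example 9 of Bender et al.\ (2015) has this bound with an extra factor $T^\delta$,
$\delta>0$.
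\end{obs}

\section{Main Results II}

This section deals with the stable case only. Upper bounds will come from the maximal
inequalities. Lower bounds will come from the next lemma. It shows that a fixed
fraction of the scale of an integral over an interval is due to the noise inside that
interval. Its first assertion is a form of the known fact that indicators of
half-lines are multipliers of fractional Sobolev spaces (Strichartz, 1967).

\begin{lema}\label{L3}
Let $\kappa=1+\sin(\pi d)/\sin(\pi H)$. For $h\in L^\alpha(\R)$ and $t\in\R$,
\[
\|Q_th\|_\alpha\le\kappa\|h\|_\alpha,\qquad
\|h-Q_th\|_\alpha\le\kappa\|h\I_{(t,\infty)}\|_\alpha .
\]
If $g\in L^\alpha(\R)$ vanishes outside a bounded interval $J$, then
$\|I_-^dg\|_\alpha\le\kappa\|\I_J\,I_-^dg\|_\alpha$.
\end{lema}

\begin{proof}
By Minkowski's inequality, the norm of $x\mapsto B_{t-x}h(x)$ in
$L^\alpha(-\infty,t)$ is at most
\[
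\|h\I_{(t,\infty)}\|_\alpha\int_0^\infty u^{-1/\alpha}\beta(u)\,du
=(\kappa-1)\|h\I_{(t,\infty)}\|_\alpha .
\]
This gives the first two bounds. For the third, let $h=I_-^dg$ and let $t$ be the
left endpoint of $J$. Then $Q_th=0$ by \eqref{Q}, and $h$ vanishes to the right of $J$.
\end{proof}

\subsection{An Integral Test for Arbitrary Integrands}

Let $g$ belong to $L^\alpha(0,T)$ for every $T>0$. Let $X(t)=\int_0^tg\,dM_d$, taken
continuous, and let $\sigma(t)=\|I_-^d(g\I_{(0,t]})\|_\alpha$ be its scale. The next
theorem extends three classical facts about independent stable variables: L\'evy's
equivalence theorem, Khintchine's integral test and the law of Chover (1966). Step
functions $g$ cover all weighted sums of linear fractional stable noise.

\begin{teo}\label{T3}
In the stable case, with $g$ as above, the following hold.
\begin{itemize}
\item[(a)] As $t\to\infty$, either $X(t)$ converges almost surely to a finite limit,
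or $\sigma(t)\to\infty$.
\item[(b)] Let $b:[0,\infty)\to(0,\infty)$ be continuous, nondecreasing and unbounded.
Then $\limsup_{t\to\infty}|X(t)|/b(t)$ is almost surely $0$ or almost surely $\infty$,
according as
\begin{equation}\label{inttest}
\int_0^\infty\Big(\frac{\sigma(t)}{b(t)}\Big)^\alpha\frac{db(t)}{b(t)}
\end{equation}
is finite or infinite.
\item[(c)] If $\sigma(t)\to\infty$, then
$\limsup_{t\to\infty}|X(t)/\sigma(t)|^{1/\log\log\sigma(t)}=e^{1/\alpha}$ almost surely.
\end{itemize}
\end{teo}

\begin{proof}
Put $h_t=I_-^d(g\I_{(0,t]})$. By Lemmas \ref{L1} and \ref{L3},
\begin{equation}\label{mono}
h_s=Q_sh_t\quad\text{and}\quad\sigma(s)\le\kappa\sigma(t),\qquad s\le t .
\end{equation}

(a) If $\sigma(t)\not\to\infty$, then $h_t$ converges weakly in $L^\alpha$ to some $h$
along a sequence of times tending to infinity. As $Q_s$ is linear and bounded,
\eqref{mono} gives $h_s=Q_sh$ for all $s$. By Lemma \ref{L3}, $h_s\to h$ in norm.
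Apply \eqref{weak} to $g\I_{(s,T]}$ and let $T\to\infty$. We get
\[
\prob\Big(\sup_{t\ge s}|X(t)-X(s)|>\lambda\Big)\le C\lambda^{-\alpha}\|h-h_s\|_\alpha^\alpha .
\]
The right side tends to $0$ as $s\to\infty$, so $X(t)$ converges almost surely.

(b) We may assume $b(0)=1$. Let $\tau_m=\min\{t:b(t)=2^m\}$ and
$J_m=(\tau_m,\tau_{m+1}]$ for $m\ge0$, and set
\[
f_m=2^{-m}I_-^d(g\I_{J_m}),\qquad a_m=\|f_m\|_\alpha,\qquad s_m=2^{-m}\sigma(\tau_m).
\]
By \eqref{mono}, the part of \eqref{inttest} over $J_m$ lies between $cs_m^\alpha$ and
$Cs_{m+1}^\alpha$. Moreover, $a_m\le s_m+2s_{m+1}$ and $s_m\le\sum_{l<m}2^{l-m}a_l$.
By Young's inequality, \eqref{inttest} is finite if and only if
$\sum a_m^\alpha<\infty$.

If this series converges, \eqref{weak} and the Borel--Cantelli lemma show that
$2^{-m}\sup_{t\in J_m}|X(t)-X(\tau_m)|\to0$ almost surely. Summing over the blocks
gives $X(t)/b(t)\to0$.

Suppose that it diverges. Let $\mathcal F_m$ be generated by the increments of $L$ on
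$(-\infty,\tau_m]$, and write $I(f_m)=U_m+V_m$ with $V_m=I(f_m\I_{J_m})$. Then $U_m$
is $\mathcal F_m$-measurable. The variable $V_m$ is symmetric,
$\mathcal F_{m+1}$-measurable and independent of $\mathcal F_m$. Its scale is at least
$a_m/\kappa$ by Lemma \ref{L3}. Hence, for every $\lambda>0$,
\[
\prob(|I(f_m)|>\lambda\mid\mathcal F_m)\ge\tfrac12\prob(|V_m|>\lambda)
\ge c\min\{1,(a_m/\lambda)^\alpha\}.
\]
The conditional Borel--Cantelli lemma gives $\limsup_m|I(f_m)|=\infty$ almost surely.
It remains to note that $I(f_m)=2X(\tau_{m+1})/b(\tau_{m+1})-X(\tau_m)/b(\tau_m)$.

(c) The function $\bar\sigma(t)=\max\{e,\sup_{s\le t}\sigma(s)\}$ is continuous by
\eqref{FL}. By \eqref{mono}, $\bar\sigma(t)\asymp\sigma(t)$ for large $t$. Apply (b)
with $b=\bar\sigma(\log\bar\sigma)^\rho$, $\rho>0$. Then \eqref{inttest} converges if
and only if $\int_e^\infty(\log y)^{-\rho\alpha}dy/y$ does, that is, if and only if
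$\rho>1/\alpha$.
\end{proof}

\subsection{Sampling a FIMA Stable Process}

From now on, $g$ is a measurable short-memory kernel such that
\begin{equation}\label{C}
g=0\text{ on }(-\infty,0),\qquad|g(x)|\le Ce^{-cx}\text{ for }x\ge0,\qquad
\int_0^\infty g(x)\,dx\ne0 .
\end{equation}
The FIMA stable process is $Y_d(t)=\int f(t-x)\,dL(x)$, where $f=I_+^dg$. The first
two conditions in \eqref{C} are those of Feltes and Lopes (2020). The third is needed
for the constant in their long-memory asymptotics (theorem 4.3) to be nonzero. The
decay exponent in those asymptotics is
\[
\theta=\alpha(1-d)-1\in(0,\alpha-1).
\]
Given real times $t_1,t_2,\dots$, with repetitions allowed, let
$S_n=\sum_{j\le n}Y_d(t_j)$. Put $k(x)=(1+x)^{d-1}\I_{\{x\ge0\}}$, and for a finite
set $D$ of indices define
\[
F_D(x)=\sum_{j\in D}f(t_j-x),\qquad K_D(x)=\sum_{j\in D}k(t_j-x).
\]
We write $[n]=\{1,\dots,n\}$, so that $S_n=I(F_{[n]})$. Two lemmas prepare the
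theorem. The first removes the sign changes of $g$.

\begin{lema}\label{L4}
There are a positive function $\chi\in L^1(\R)$ and constants, none depending on the
times or on $D$, such that $|F_D|\le CK_D$ and $K_D\le C\,\chi*|F_D|$. In particular,
$\|F_D\|_\alpha\asymp\|K_D\|_\alpha$.
\end{lema}

\begin{proof}
Splitting the integral that defines $f(x)$ at $x/2$ gives $|f|\le Ck$, which is the
first bound. For the second, we may assume $\int g>0$. Let
$\chi(x)=e^{-\varepsilon|x|}$. Since $|\chi(x-y)/\chi(x)-1|\le e^{\varepsilon|y|}-1$,
we have $\chi*g\ge\frac12(\int g)\chi$ for small $\varepsilon>0$. Therefore
$\chi*f=I_+^d(\chi*g)\ge cI_+^d\chi\ge c'k$. As $\chi$ is even, summing over $j$
gives $\chi*F_D\ge c'K_D$.
\end{proof}

The second lemma is a one-dimensional form of Wolff's inequality (Hedberg and Wolff,
1983). It takes the place of the formula for the variance of a sum.

\begin{lema}\label{L5}
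If $t_1\le\dots\le t_n$, then, with constants depending only on $\alpha$ and $d$,
\[
\|K_{[n]}\|_\alpha^\alpha\asymp\sum_{1\le i\le j\le n}
\frac{(1+j-i)^{\alpha-2}}{(1+t_j-t_i)^\theta}.
\]
\end{lema}

\begin{proof}
For nonnegative $c_j$ and $R_i=\sum_{j\ge i}c_j$, we have
$c_iR_i^{\alpha-1}\le R_i^\alpha-R_{i+1}^\alpha\le\alpha c_iR_i^{\alpha-1}$. Taking
$c_j=k(t_j-x)$, summing and integrating, we get
\[
\|K_{[n]}\|_\alpha^\alpha\asymp\sum_{i=1}^nT_i,\qquad
T_i=\int_0^\infty k(y)\Big(\sum_{j=i}^nk(y+t_j-t_i)\Big)^{\alpha-1}dy .
\]
Since $\alpha<2$, a finite nonincreasing positive sequence $c_0,c_1,\dots$ satisfies
\[
\Big(\sum_lc_l\Big)^{\alpha-1}\le\sum_lc_l(c_0+\dots+c_l)^{\alpha-2}
\le\sum_l(1+l)^{\alpha-2}c_l^{\alpha-1}.
\]
Splitting at $y=\Delta$ shows that
$\int_0^\infty k(y)k(y+\Delta)^{\alpha-1}dy\le C(1+\Delta)^{-\theta}$ for
$\Delta\ge0$. These two facts give the upper bound for $T_i$.

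For the lower bound, let $n_i(y)$ be the number of $j\in\{i,\dots,n\}$ with
$t_j-t_i\le y$. Each such $j$ has $k(y+t_j-t_i)\ge k(y)/2$. Also,
\[
n_i(y)^{\alpha-1}\ge c\sum_{j=i}^n(1+j-i)^{\alpha-2}\I_{\{y\ge t_j-t_i\}} .
\]
We conclude by using $\int_\Delta^\infty k(y)^\alpha dy=(1+\Delta)^{-\theta}/\theta$.
\end{proof}

The sufficiency in part (a) below is in the spirit of Blum and Hanson (1960). Part
(b) is a long-memory counterpart of the weighted strong laws of Jamison et al.\ (1965).

\begin{teo}\label{T4}
In the stable case, assume \eqref{C}.
\begin{itemize}
\item[(a)] For arbitrary real times, $S_n/n\to0$ in probability, or equivalently in
$L^p(\Omega)$, if and only if
\[
\varrho_n:=\frac1n\max_{x\in\R}\#\{j\le n:\ x\le t_j\le x+1\}\to0 .
\]
\item[(b)] If $t_1\le t_2\le\cdots$ and $t_j\to\infty$, then $\limsup_n|S_n|/n$ is
almost surely $0$ or almost surely $\infty$, according as
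\begin{equation}\label{series}
\sum_{j=1}^\infty\frac1{j^\alpha}\sum_{i=1}^j\frac{(1+j-i)^{\alpha-2}}{(1+t_j-t_i)^\theta}
\end{equation}
is finite or infinite.
\end{itemize}
\end{teo}

\begin{proof}
(a) Let $\bar K_n=K_{[n]}/n$. By Lemma \ref{L4}, either mode of convergence is
equivalent to $\|\bar K_n\|_\alpha\to0$. If $x$ attains the maximum in $\varrho_n$,
then $\bar K_n\ge\varrho_n/3$ on $[x-1,x]$. So the condition is necessary.

Conversely, $\bar K_n\le R\varrho_n+R^{d-1}$ for every integer $R\ge1$. Hence
$\varrho_n\to0$ implies $\|\bar K_n\|_\infty\to0$. For $q\in(1/(1-d),\alpha)$ we have
$\|\bar K_n\|_q\le\|k\|_q<\infty$, and therefore
$\|\bar K_n\|_\alpha^\alpha\le\|\bar K_n\|_\infty^{\alpha-q}\|k\|_q^q\to0$.

(b) For $m\ge0$ set
\[
D_m=\{j:2^m<j\le2^{m+1}\},\qquad a_m=2^{-m}\|K_{D_m}\|_\alpha,\qquad
s_m=2^{-m}\|K_{[2^m]}\|_\alpha .
\]
By Lemma \ref{L5}, the series \eqref{series} is comparable to $\sum s_m^\alpha$. Since
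$a_m\le2s_{m+1}$ and $s_m\le2^{-m}\|k\|_\alpha+\sum_{l<m}2^{l-m}a_l$, it converges if
and only if $\sum a_m^\alpha<\infty$.

Assume that it converges. At each point $x$, the kernels of the partial sums within
$D_m$ have total variation at most $CK_{D_m}(x)$. By \eqref{comptail} with $r=2$,
\[
\prob\Big(\max_{n\in D_m}|S_n-S_{2^m}|>\lambda2^m\Big)\le C\lambda^{-\alpha}a_m^\alpha .
\]
The Borel--Cantelli lemma and summation over the blocks give $S_n/n\to0$ almost surely.

Conversely, assume that $\sup_n|S_n|/n<\infty$ with positive probability. We must show
that $\sum a_m^\alpha<\infty$. If a sequence of $S\alpha S$ integrals $I(f_m)$ is
bounded with positive probability, then it is bounded almost surely, and
$\sup_m|f_m|\in L^\alpha$ (Samorodnitsky and Taqqu, 1994, section 9.5 and theorem
10.2.3). Apply this to $f_m=2^{-m}F_{D_m}$. By Lemma \ref{L4} and Young's inequality,
\[
K^*:=\sup_m2^{-m}K_{D_m}\le C\,\chi*\sup_m|f_m|\in L^\alpha(\R).
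\]
Let $\tau_m=t_{2^m}$. If $\tau_{m+1}-\tau_m<1$, then $K^*\ge1/3$ on
$[\tau_m-1,\tau_m]$. As $\tau_m\to\infty$, this can happen for finitely many $m$ only.
Hence the intervals $J_m=(\tau_m-1,\tau_{m+1}]$ have bounded overlap.

The function $u_m=2^{-m}\sum_{j\in D_m}\I_{(t_j-1,t_j]}$ vanishes outside $J_m$, and
\[
I_-^du_m(x)=2^{-m}\sum_{j\in D_m}k_0(t_j-x),\qquad
k_0(y)=\frac{y_+^d-(y-1)_+^d}{\Gamma(d+1)} .
\]
Since $ck(y-1)\le k_0(y)\le Ck(y)$, Lemma \ref{L3} yields
\[
a_m\le C\|I_-^du_m\|_\alpha\le C\|\I_{J_m}I_-^du_m\|_\alpha\le C\|\I_{J_m}K^*\|_\alpha .
\]
By the bounded overlap, $\sum a_m^\alpha<\infty$.
\end{proof}

\begin{exem}
Let $t_j=(\log j)^\rho$ with $\rho>0$. By (a), the weak law holds if and only if
$\rho>1$. For $i\le j$ in $D_m$, $m\ge1$, we have
$t_j-t_i\asymp m^{\rho-1}2^{-m}(j-i)$. Since $\theta<\alpha-1$, Lemma \ref{L5} gives
$a_m^\alpha\asymp\min\{1,m^{-(\rho-1)\theta}\}$. So the strong law holds if and only if
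$\rho>1+1/\theta$. The memory exponent thus affects the strong law but not the weak one.
\end{exem}

\begin{exem}
Let $t_j=\exp(\lceil(\log j)^2\rceil^{1/2})$. Then $t_j/j\to1$, and the weak law holds.
For $m\ge1$, the times in $D_m$ take at most $Cm$ distinct values. If $w_l$ are their
multiplicities, then
$a_m^\alpha\ge2^{-m\alpha}\|k\|_\alpha^\alpha\sum_lw_l^\alpha\ge cm^{1-\alpha}$.
Hence $\limsup_n|S_n|/n=\infty$ almost surely.
\end{exem}

\begin{obs}
Part (a) covers $t_j\sim cj^\rho$ with $\rho>0$. Under \eqref{C}, it therefore contains
theorem 4.5 of Feltes and Lopes (2020), and also their corollary when the limit of
$j^{-\rho}t_j$ is finite. An infinite limit cannot be allowed there: the times
$t_j=2^{\lceil\log_2j\rceil}$ satisfy $j^{-1/2}t_j\to\infty$, but
$\varrho_{2^m}\ge1/2$. We have not used their argument. It requires the averaged
kernels $n^{-1}\sum_{j\le n}g(t_j-\cdot)$ to tend to $0$ in $L^1(\R)$, which is
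impossible when $\int g\ne0$.
\end{obs}

\section{Conclusions}

For deterministic integrands, the long-memory LFSM with $1<\alpha<2$ obeys L\'evy's
inequality up to a constant. It also obeys the same convergence dichotomy and integral
test as a stable process with independent increments. For a general centered noise,
Theorem \ref{T2} shows that Doob's inequality is decided by comparing the growth
exponent of $\nm{L(t)}$ with $1-d$. Theorem \ref{T4} gives exact laws of large numbers
for sampled FIMA stable processes under \eqref{C}. We have not determined the best
constant in \eqref{levy}. The strong law for unordered sampling times, and exact
criteria for kernels with $\int g=0$, are also left open.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Al\`os, E. and Nualart, D. (2003). Stochastic integration with respect to the
fractional Brownian motion. \emph{Stoch. Stoch. Rep.} 75, 129--152.

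Bender, C., Knobloch, R. and Oberacker, P. (2015). Maximal inequalities for fractional
L\'evy and related processes. \emph{Stoch. Anal. Appl.} 33. arXiv:1408.1257.

Bender, C. and Viitasaari, L. (2017). A general non-existence result for linear BSDEs
driven by Gaussian processes. \emph{Stochastic Process. Appl.} 127. arXiv:1509.02257.

Blum, J.R. and Hanson, D.L. (1960). On the mean ergodic theorem for subsequences.
\emph{Bull. Amer. Math. Soc.} 66, 308--311.

Bourgain, J. (1989). Pointwise ergodic theorems for arithmetic sets.
\emph{Publ. Math. IH\'ES} 69, 5--45.

Chover, J. (1966). A law of the iterated logarithm for stable summands.
\emph{Proc. Amer. Math. Soc.} 17, 441--443.

Feltes, G.L. and Lopes, S.R.C. (2020). Fractionally integrated moving average stable
processes with long-range dependence. arXiv:2011.06067.

Grahovac, D., Kevei, P. and Mihal\v{c}i\'c, D. (2026). Marcinkiewicz--Zygmund-type SLLN
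for mixed moving average processes. arXiv:2601.14748.

Gripenberg, G. and Norros, I. (1996). On the prediction of fractional Brownian motion.
\emph{J. Appl. Probab.} 33, 400--410.

Hedberg, L.I. and Wolff, T.H. (1983). Thin sets in nonlinear potential theory.
\emph{Ann. Inst. Fourier} 33, 161--187.

Jamison, B., Orey, S. and Pruitt, W. (1965). Convergence of weighted averages of
independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 4, 40--44.

Jones, R.L., Kaufman, R., Rosenblatt, J.M. and Wierdl, M. (1998). Oscillation in
ergodic theory. \emph{Ergodic Theory Dynam. Systems} 18, 889--935.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Ma, T., Torrea, J.L. and Xu, Q. (2015). Weighted variation inequalities for
differential operators and singular integrals. \emph{J. Funct. Anal.} 268.
arXiv:1301.6859.

Marquardt, T. (2006). Fractional L\'evy processes with an application to long memory
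moving average processes. \emph{Bernoulli} 12, 1099--1126.

M\'emin, J., Mishura, Y. and Valkeila, E. (2001). Inequalities for the moments of
Wiener integrals with respect to a fractional Brownian motion.
\emph{Statist. Probab. Lett.} 51, 197--206.

Mishura, Y. (2008). \emph{Stochastic Calculus for Fractional Brownian Motion and
Related Processes}. Springer.

Nane, E., Xiao, Y. and Zeleke, A. (2010). A strong law of large numbers with
applications to self-similar stable processes. \emph{Acta Sci. Math. (Szeged)} 76.
arXiv:0810.1061.

Novikov, A. and Valkeila, E. (1999). On some maximal inequalities for fractional
Brownian motions. \emph{Statist. Probab. Lett.} 44, 47--54.

Ould Haye, M. and Philippe, A. (2026). Irregularly observed long-memory L\'evy-driven
moving average processes. arXiv:2608.00873.

Pipiras, V. and Taqqu, M.S. (2000). Integration questions related to fractional
Brownian motion. \emph{Probab. Theory Related Fields} 118, 251--291.

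Pisier, G. and Xu, Q. (1987). Random series in the real interpolation spaces between
the spaces $v_p$. \emph{Lecture Notes in Math.} 1267, 185--209.

Rajput, B.S. and Rosi\'nski, J. (1989). Spectral representations of infinitely
divisible processes. \emph{Probab. Theory Related Fields} 82, 451--487.

Samko, S.G., Kilbas, A.A. and Marichev, O.I. (1993). \emph{Fractional Integrals and
Derivatives}. Gordon and Breach.

Samorodnitsky, G. and Taqqu, M.S. (1994). \emph{Stable Non-Gaussian Random Processes}.
Chapman \& Hall.

Strichartz, R.S. (1967). Multipliers on fractional Sobolev spaces.
\emph{J. Math. Mech.} 16, 1031--1060.

Takashima, K. (1989). Sample path properties of ergodic self-similar processes.
\emph{Osaka J. Math.} 26, 159--189.

\endgroup
\end{document}
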